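# Dimension-Free Deterministic Algorithms Compute Approximate Stationarities of Succinct Lipschitzians

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic algorithms need a number of oracle calls exponential in the dimension to find an $(\varepsilon,\delta)$-Goldstein stationary point of a Lipschitz function. Randomized algorithms need only a dimension-free number. We determine what remains of this gap when the function has a short formula. Suppose that the objective is computed by an unknown circuit with $N$ nonlinear gates and arbitrary real weights, such as a ReLU network with $N$ neurons of any depth and input dimension. We give a deterministic first-order method that uses $O(N^3\delta^{-1}\varepsilon^{-3})$ calls, and we show that $\Omega(N^3/\log N)$ calls are necessary at constant accuracy. The earlier black-box bounds for networks were linear in $N$ from below and exponential from above. We then show that $O(N^4\log(2/(\varepsilon\delta)))$ deterministic calls to a local oracle suffice at every accuracy, and that even randomized algorithms need $\Omega(N^4/\log N)$ calls at inverse-polynomial accuracy. Up to logarithms, randomization thus saves a cubic factor at low accuracy and nothing at high accuracy.

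**Keywords** Stationary points · Black-box optimization · Derandomization · ReLU networks · Lower bounds

**Mathematics Subject Classification (2020)** 68Q25 · 90C60 · 90C56

## 1 Introduction

Nonconvex nonsmooth objectives in machine learning and statistics are evaluated by programs of moderate length. An optimizer usually ignores the program and sees only values and subgradients. Oracle complexity captures the second feature but not the first, since its adversary may use functions of unlimited description length. This paper studies both features together.

Our problem is to find an approximate stationary point of a Lipschitz function $f:\mathbb R^d\to\mathbb R$. Getting close to a point with a small subgradient takes exponentially many oracle calls [18]. The standard tractable target is Goldstein approximate stationarity (GAS) [11]: some convex combination of subgradients taken within distance $\delta$ should have norm at most $\varepsilon$. Zhang et al. [25] reached this target with $\widetilde O(\delta^{-1}\varepsilon^{-3})$ calls by a randomized line search, and asked whether the randomness can be removed.

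For general Lipschitz functions it cannot. Tian and So [22] and Jordan et al. [13] proved that deterministic algorithms need $\Omega(d)$ calls. Kornowski [17] and Ding and Yuan [9] recently raised this to $2^{\Omega(d)}$. Tian and So also proved that deterministic general zero-respecting algorithms have no finite bound even in the plane, and they observed that their hard functions are ReLU networks.

However, those networks spend new neurons on every query that they defeat. They say nothing about an algorithm that runs much longer than the network is large. The known black-box upper bound, due to Kong and Lewis [15], grows with the number of linear pieces on a segment, which can be exponential in the number of neurons [21]. This leaves open whether determinism is a serious obstacle for objectives that can be evaluated efficiently.

### 1.1 Our Results and Techniques

We measure a function by the number $N$ of nonlinear gates in a circuit that computes it. The algorithm knows an upper bound on $N$ and nothing else about the circuit. For fixed small $\varepsilon$ and $\delta$, Theorems 1 and 2 give the following.

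> *The deterministic oracle complexity of GAS for circuits with $N$ gates, and for ReLU networks with $N$ neurons, is $N^3$ up to a logarithmic factor.*

The upper bound comes from a derandomization of the method of Zhang et al. It is dimension-free and general zero-respecting, and it keeps the rate $\delta^{-1}\varepsilon^{-3}$. Theorems 3 and 4 show that this rate eventually stops being the relevant one.

> *At every accuracy, $O(N^4\log(2/(\varepsilon\delta)))$ deterministic calls suffice. The exponent $4$ is optimal, even for randomized algorithms.*

| Accuracy | Randomized | Deterministic |
|---|---|---|
| $\varepsilon,\delta$ small constants | $O(1)$ [25] | $\widetilde\Theta(N^3)$ |
| $\varepsilon=\delta=N^{-k}$, fixed $k\ge 9$ | $\widetilde\Theta(N^4)$ | $\widetilde\Theta(N^4)$ |

For the first upper bound, we show that the sets of successful line-search steps have VC dimension $O(N^3)$. One fixed sequence of steps therefore serves all circuits. For the second, we keep a list of the possible behaviors of the unknown circuit and predict oracle answers by majority vote. The predicted gradients need not be the gradients of any function. We prove that they nevertheless contain a short certificate of stationarity. Checking it ends the search, shortens the list, or reveals a new direction.

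For the first lower bound, we redesign the wedge of [22] so that each query costs the adversary only $O(\log N)$ bits, whatever its magnitude or precision. We then store $N^3$ bits in $O(N)$ neurons. For the second, we build a corridor in which every $O(\log N)$ stored bits cost the algorithm $\Omega(N)$ queries.

### 1.2 Related Work

*Nonasymptotic Analysis.* The rate $O(\delta^{-1}\varepsilon^{-3})$ is attained even with stochastic gradients [7]. Over all Lipschitz functions it is optimal for zero-respecting methods [16]. The descent loop in our first algorithm is that of [11, 25, 15]. Only the line search is new.

*Derandomization.* Kong and Lewis [15] obtain $O(\Lambda(\delta)\delta^{-1}\varepsilon^{-4})$ calls in terms of a nonconvexity modulus $\Lambda(\delta)$, which is $2^{\Omega(N)}$ for sawtooth networks. Jordan et al. [13] derandomize the smooth case and give a white-box smoothing of networks. Their smoothing needs the circuit itself, together with bounds on its intermediate values and Lipschitz constants.

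*Borrowed Tools.* Replacing coins by one sample that works for all small inputs is Adleman's idea [1]. Its real-number form uses VC dimension [6], and our counting follows Goldberg and Jerrum [10]. Majority elimination is the halving algorithm [19]. Komargodski, Naor, and Yogev [14] showed that discrete total search problems with succinct instances have polynomial query complexity. Their result does not apply directly here, since weights are real and a table of gradients need not contain a solution. We use bit extraction as in [2], and table lookup with a median correction as in [20]. Hidden-path lower bounds for stationarity go back to Vavasis [23].

*Notation.* We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B_\delta(x)$ is a closed ball, and $e_i$ is a coordinate vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Algebraic independence is over $\mathbb Q$.

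*Organization.* Section 2 fixes the model, Section 3 states and discusses the theorems, and Section 4 proves them. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Generalized Differentiation and Approximate Stationarity

**Definition 1 (Subdifferentials)** For a Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(x_k)$ with $x_k\to x$. The Goldstein subdifferential is $\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$.

**Definition 2 (GAS)** A point $x$ is $(\varepsilon,\delta)$-GAS for $f$ if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

**Fact 1** *Let $f$ be Lipschitz.*

(a) *If $\langle\nabla f,u\rangle\ge c>0$ almost everywhere on a ball about $x$ of radius greater than $\delta$, then $\operatorname{dist}(0,\partial_\delta f(x))\ge c/\|u\|$. This follows from [5, Theorem 2.5.1].*

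(b) *For a matrix $U$, we have $\partial(f\circ U)(y)\subseteq U^\top\partial f(Uy)$, with equality if $U$ is onto [5, Theorem 2.3.10].*

(c) *If $f$ is semi-algebraic, then for all $x,w$ and almost every $t$, we have $\frac{d}{dt}f(x+tw)=\langle h,w\rangle$ for all $h\in\partial f(x+tw)$ [8, Theorem 5.8].*

### 2.2 Counting and Sampling

**Fact 2**

(a) *Any $m$ polynomials of degree at most $D\geq1$ in $p$ real variables realize at most $(O(Dm))^p$ sign vectors in $\{-,0,+\}^m$ [24, 10].*

(b) *Let a semi-algebraic family of subsets of $[0,1]$ have VC dimension at most $V$. With probability at least $1-\gamma$, a sample of $O(\alpha^{-1}(V\log(2/\alpha)+\log(2/\gamma)))$ independent uniform points meets every member of measure at least $\alpha$ [3].*

(c) *Let a null subset of $\mathbb R$ be first-order definable in the real field from $k$ real parameters. By the Tarski–Seidenberg theorem, it is finite and its elements are algebraic over the field that the parameters generate. Hence it contains at most $k$ algebraically independent numbers.*

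### 2.3 Settings

*Oracles.* A *first-order oracle* returns $f(x)$ and an arbitrary element of $\partial f(x)$. The *local oracle* returns the germ of $f$ at $x$. As in [22], it reveals $f$ on a neighborhood of $x$ but does not reveal the size of that neighborhood.

*Algorithm Class.* A deterministic algorithm starts at $0$ and chooses each query as a function of the earlier answers. Its output counts as a query. A randomized algorithm also has independent random coins. An algorithm is *general zero-respecting* [22] if it keeps a coordinate at zero as long as $f$ has been independent of that coordinate near every earlier query. Every method whose queries lie in the span of subgradients at earlier queries has this property.

*Function Class.* A *circuit of size $N$* on $\mathbb R^d$ computes numbers $z_1,\dots,z_N$ in order. Each $z_i$ is one of
$$(\ell_i)_+,\qquad \mathbf 1[\ell_i>0],\qquad \ell_i\ell_i',\qquad 1/\ell_i\quad(\text{with }1/0:=0),$$
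where $\ell_i,\ell_i'$ are affine functions of $(x,z_1,\dots,z_{i-1})$ with arbitrary real coefficients. The output is an affine function of $(x,z)$. A *ReLU network with $N$ neurons* is a circuit that uses only the first kind of gate. Put
$$\mathcal F_{N,d}:=\{f:\mathbb R^d\to\mathbb R:\ f\text{ is 1-Lipschitz},\ f(0)-\inf f\le1,\ f\text{ has a circuit of size }N\}.$$
Only the output has to be Lipschitz. The gates may be steep or discontinuous. For Lipschitz constant $L$ and initial gap $\Delta$, rescaling replaces $(\varepsilon,\delta)$ by $(\varepsilon/L,\delta L/\Delta)$ and leaves $N$ unchanged. Throughout, $\varepsilon,\delta\in(0,1)$.

## 3 Oracle Complexity of Succinct Lipschitzians

### 3.1 Main Results

We start with the derandomization.

**Theorem 1 (Deterministic, dimension-free)** *A deterministic general zero-respecting algorithm finds an $(\varepsilon,\delta)$-GAS point of every $f\in\mathcal F_{N,d}$ with $O(N^3\delta^{-1}\varepsilon^{-3})$ calls to any first-order oracle.*

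The cubic factor is necessary.

**Theorem 2 (Deterministic lower bound)** *There is a constant $c>0$ with the following property. Let $N$ be sufficiently large, $T=\lfloor cN^3/\log N\rfloor$, and $d\ge T+1$. For every deterministic algorithm with a local oracle, there is a ReLU network $f\in\mathcal F_{N,d}$ with $N$ neurons such that none of the first $T$ queries is $(1/40,\delta)$-GAS for any $\delta<1$. For general zero-respecting algorithms, $d\ge2$ suffices.*

One more factor of $N$ makes the dependence on the accuracy logarithmic.

**Theorem 3 (High accuracy)** *A deterministic general zero-respecting algorithm finds an $(\varepsilon,\delta)$-GAS point of every $f\in\mathcal F_{N,d}$ with $O(N^4\log(2/(\varepsilon\delta)))$ calls to the local oracle.*

That factor is necessary too.

**Theorem 4 (Randomized lower bound)** *There is a constant $c>0$ with the following property. Let $N$ be sufficiently large, $d\ge N$, and $\varepsilon,\delta\le N^{-9}$. For every randomized algorithm with a local oracle, there is an $f\in\mathcal F_{N,d}$ such that, with probability at least $0.9$, none of the first $cN^4/\log N$ queries is $(\varepsilon,\delta)$-GAS.*

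### 3.2 Discussion

*On Lower Bounds.* By Theorem 1, any family that forces $T$ deterministic calls at fixed accuracy contains a function with no circuit of size $o(T^{1/3})$. The exponential bounds of [17, 9] therefore cannot be realized by circuits of subexponential size.

Theorem 3 also constrains smooth lower bounds such as [4]. If $f\in\mathcal F_{N,d}$ has an $H$-Lipschitz gradient with $H\ge1$, then taking $\delta=\varepsilon/H$ yields $\|\nabla f(x)\|\le2\varepsilon$ after $O(N^4\log(2H/\varepsilon))$ calls.

Our hard instances use dense affine maps and weights of high precision. Those for Theorem 4 also use product and threshold gates.

*On Upper Bounds.* Neither upper bound depends on the depth, on the size or precision of the weights, or on $d$. Both concern oracle calls, the resource bounded in [22, 13, 17, 9].

The method of Theorem 1 performs $O(d)$ arithmetic operations per call and reads one universal sequence of real step lengths. We prove that this sequence exists but do not construct it explicitly. The method of Theorem 3 maintains an exponentially long list. Given the PLS-completeness results of [12], we do not expect a polynomial-time implementation of it.

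## 4 Proofs

### 4.1 Algebraic Structure of Circuits

Put $n:=2N+1$ and $p:=n(n+N+1)=O(N^2)$. A circuit of size $N$ contains at most $n$ affine functions. Let the rows of $Q$ be an orthonormal basis for the span of their $x$-coefficient vectors. If the output $f$ is Lipschitz, then
$$f=\tilde f\circ Q,\qquad \partial f(x)=Q^\top\partial\tilde f(Qx),\tag{1}$$
where $\tilde f$ has a circuit of size $N$ on $\mathbb R^r$ with $r\le n$. A circuit on such an $\mathbb R^r$ is specified by its gate types and a coefficient vector $\theta\in\mathbb R^p$.

The *branch* at $x$ is the vector of signs of $\ell_1,\dots,\ell_N$. Fix the gate types and $\sigma\in\{-,0,+\}^N$, and replace each gate by the rational expression that $\sigma$ selects. Keeping a common denominator, we can write $\ell_i=P_{\sigma,i}/R_{\sigma,i}$ and write the output as $P_\sigma/R_\sigma$. These are integer polynomials in $(\theta,x)$. Their degrees are $2^{O(N)}$, since each gate at most doubles the degree and adds a constant.

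Let $B_{\sigma,i}:=P_{\sigma,i}R_{\sigma,i}$. By induction on $i$, the branch at $x$ is $\sigma$ exactly when $B_{\sigma,i}(\theta,x)$ has sign $\sigma_i$ for all $i$. In that case no denominator vanishes.

Call $x$ *singular* if some $B_{\sigma,i}(\theta,\cdot)$ that is not the zero polynomial vanishes at $x$. Near a nonsingular point the branch is constant, so the output is smooth.

**Lemma 1** *There is an integer $D=2^{O(N)}$, $D\ge2$, such that the following hold for circuits of size $N$ on $\mathbb R^r$, $r\le n$, with output $f$.*

(a) *The singular points form the zero set of a nonzero polynomial of degree at most $D$ with coefficients in $\mathbb Q(\theta)$.*

(b) *If a segment contains a nonsingular point, then deleting at most $D$ points leaves intervals of nonsingular points, on each of which the derivative of $f$ along the segment is monotone.*

(c) *Fix $M$ questions of the following forms: "Is $f(x)\ge c$?", "Is $x$ nonsingular?", and "Is $x$ nonsingular with $\partial f/\partial x_j\ge c$ at $x$?". A question may also concern the restricted circuit in which the last several inputs are set to zero. All circuits together produce at most $(DM)^{O(N^2)}$ lists of answers.*

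*Proof* For (a), multiply the nonzero polynomials $B_{\sigma,i}(\theta,\cdot)$.

For (b), delete the singular points, of which there are $2^{O(N)}$ by (a). On each remaining interval, $f$ is a univariate rational function of degree $2^{O(N)}$. Delete the zeros of its second derivative as well, unless that derivative vanishes identically.

For (c), fix the gate types, for which there are $4^N$ choices. The answer to one question is determined by the signs of $2^{O(N)}$ polynomials in $\theta$ of degree $2^{O(N)}$. These are the values $B_{\sigma,i}(\theta,x)$, the sums of the squared coefficients of $B_{\sigma,i}(\theta,\cdot)$, and the values at $x$ of
$$(P_\sigma-cR_\sigma)R_\sigma\qquad\text{and}\qquad R_\sigma\frac{\partial P_\sigma}{\partial x_j}-P_\sigma\frac{\partial R_\sigma}{\partial x_j}-cR_\sigma^2 .$$
The same holds for a restricted circuit, whose coefficients are among those of $\theta$. Now apply Fact 2(a). □

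### 4.2 The Algorithms

#### 4.2.1 A Universal Line Search

**Lemma 2** *There are an integer $C_0$ and a sequence $t_1,t_2,\dots\in[0,1]$ with the following property. Let $f$ be Lipschitz with a circuit of size $N$ in any dimension, let $\phi(t)=f(x+tw)$, and let $j\ge0$ be an integer. If $\phi'\ge c$ on a subset of $[0,1]$ of measure at least $3^{-j}/2$, then some $i\le C_0N^34^j$ satisfies*
$$\langle h,w\rangle\ge c\qquad\text{for all }h\in\partial f(x+t_iw).$$

*Proof* Let $\mathcal S_N$ consist of the sets
$$\{t\in[0,1]: t\text{ is nonsingular and }\psi'(t)\ge0\}\setminus E,$$
where $\psi$ is given by a univariate circuit of size $N$ and $|E|\le p+2n$. By Lemma 1(c), this family has at most $(DM)^{O(N^2)}(M+1)^{p+2n}$ traces on $M$ points. Its VC dimension is therefore $O(N^3)$.

Draw the $t_i$ independently and uniformly. Apply Fact 2(b) with $\alpha=3^{-j}/2$ and $\gamma=2^{-N-j-2}$, and note that $3^j(j+1)=O(4^j)$. With probability at least $1/2$, for all $N$ and $j$, the first $C_0N^34^j$ terms meet every member of $\mathcal S_N$ of measure at least $3^{-j}/2$. The $t_i$ are almost surely algebraically independent. Fix a sequence with both properties.

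Given $f,x,w$, call $t$ exceptional if $\phi'(t)$ exists and differs from $\langle h,w\rangle$ for some $h\in\partial f(x+tw)$. The exceptional set is null by Fact 1(c). By (1), it is definable from the at most $p+2n$ numbers $\theta,Qx,Qw$. By Fact 2(c), the set $E$ of exceptional terms $t_i$ has at most $p+2n$ elements.

The function $\psi(t)=\phi(t)-ct$ has a univariate circuit of size $N$, which has finitely many singular points. The member of $\mathcal S_N$ defined by $\psi$ and $E$ thus has measure at least $3^{-j}/2$, and it contains the required $t_i$. □

*Proof (of Theorem 1)* Let $M=C_0N^3$, and let $j(i)$ be the least integer $j\ge0$ with $i\le M4^j$. Start with $x=0$ and the subgradient $g$ returned there. While $\|g\|>\varepsilon$, put $w=g/\|g\|$ and proceed as follows.

1. Query $x-\delta w$. If $f(x-\delta w)\le f(x)-\delta\|g\|/4$, move $x$ to this point and let $g$ be the subgradient returned there.
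2. Otherwise, query $x-t_i\delta w$ for $i=1,2,\dots$ until the returned subgradient $h$ satisfies $\langle h,w\rangle\le(1-2^{j(i)-2})\|g\|$. Replace $g$ by the shortest vector in the segment $[g,h]$.

We always have $g\in\partial_\delta f(x)$, so the final $x$ is GAS. All queries lie in the span of earlier subgradients.

*Step 2 terminates.* Put $Y(t)=1+\frac{1}{\delta\|g\|}\frac{d}{dt}f(x-t\delta w)$. Since the test in Step 1 failed, $\int_0^1Y>3/4$. Pointwise,
$$Y\le\tfrac14+\sum_{j\ge0}2^{j-2}\,\mathbf 1[Y\ge2^{j-2}].$$
If each set $\{Y\ge2^{j-2}\}$ had measure less than $3^{-j}/2$, the integral would be at most $5/8$. So some $j$ violates this bound. Lemma 2, applied to the direction $-\delta w$, gives an $i\le M4^j$ at which every subgradient satisfies $\langle h,w\rangle\le(1-2^{j-2})\|g\|$. As $j(i)\le j$, the search stops at or before $i$.

*The cost is proportional to the progress.* Suppose that a search stops at $i$, and write $j=j(i)$ and $y=2^{j-2}$. Together with Step 1, it costs at most $2M4^j$ calls. We have $\langle h-g,g\rangle\le-y\|g\|^2$ and $\|h-g\|\le2$. Hence $y\|g\|\le2$, and so $4^j\le64\varepsilon^{-2}$. For $\lambda=y\|g\|^2/4\in[0,1]$,
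$$\|g+\lambda(h-g)\|^2\le\|g\|^2-y^2\|g\|^4/4 .$$
Thus $\|g\|^{-2}$ grows by at least $y^2/4=4^j/64$.

While $x$ is fixed, every search except possibly the last leaves $\|g\|>\varepsilon$. The numbers $4^j$ therefore sum to at most $128\varepsilon^{-2}$, and each value of $x$ costs $O(M\varepsilon^{-2})$ calls. Each move lowers $f$ by at least $\delta\varepsilon/4$, so there are at most $4/(\delta\varepsilon)$ moves. □

#### 4.2.2 Majority Elimination

We now turn to Theorem 3. After the first query we may assume that $f(0)=0$. Let $\mathcal G$ be the set of circuits of size $N$ on $\mathbb R^n$ whose output is 1-Lipschitz, vanishes at $0$, and is at least $-1$. We regard $\mathbb R^r$ as the span of the first $r$ coordinates. Set
$$\eta=\frac{\varepsilon\delta}{100},\qquad H=\lceil10^4D\varepsilon^{-2}\rceil,\qquad \nu=\frac{\eta}{H}.$$

*Test points.* For each $r\in[n]$, take a smallest $\eta$-net of the ball of radius $17/\varepsilon$ about $0$ in $\mathbb R^r$. Replace each net point by a *cluster* of $4p$ points within distance $\eta$ of it, with all coordinates algebraically independent. Call the resulting set $X_r$. Let
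$$Y_r:=\{x+\tfrac iH(x'-x):\ x,x'\in X_r,\ i=0,\dots,H\}.$$

For any circuit on $\mathbb R^r$, at most $p$ points of a cluster are singular. Indeed, suppose that $k$ are. By Lemma 1(a), the field generated by $\theta$ and the cluster has transcendence degree at most $p+4pr-k$. That degree is also at least $4pr$, so $k\le p$.

*Patterns.* Round values down to multiples of $\nu$, and round gradient coordinates down to multiples of $\varepsilon/(20n)$. The *label* of a circuit in $\mathcal G$ at $y\in Y_r$ consists of the rounded value and rounded gradient of its restriction to $\mathbb R^r$. If $y$ is singular for the restriction, the gradient is replaced by the symbol $*$.

The *pattern* of the circuit is the list of its labels for all $r\in[n]$ and $y\in Y_r$. It is determined by $M$ questions as in Lemma 1(c), where $\log M=O(N\log(2/(\varepsilon\delta)))$. Hence
$$\log(\text{number of patterns})=O\big(N^3\log(2/(\varepsilon\delta))\big).\tag{2}$$

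An *answer* at $y$ is a pair $(v,g)$ consisting of a rounded value and a rounded vector. It is *consistent* with a pattern whose label at $y$ is $(v,g)$ or $(v,*)$. Given a nonempty set $\mathcal V$ of patterns, call $y$ *firm* if at most half of them have $*$ at $y$.

**Lemma 3** *Fix $r$. Suppose that each $y\in Y_r$ has an answer $(v(y),g(y))$ consistent with more than $9/10$ of $\mathcal V$. Then there are $\bar x\in X_r$ and at most $r+1$ firm points of $Y_r\cap\mathbb B_\delta(\bar x)$ whose vectors $g(y)$ have a convex combination of norm at most $\varepsilon/2$.*

*Proof* Choose one representative circuit for each pattern in $\mathcal V$, and restrict it to $\mathbb R^r$. Let $\bar x$ minimize $v(x)+\varepsilon\|x\|/8$ over $X_r$. We have $-1-\nu\le v(x)\le\|x\|$, and $X_r$ has a point of norm at most $2\eta$. Hence $\|\bar x\|\le16/\varepsilon$.

Suppose that the conclusion fails for $\bar x$. By Carathéodory's theorem and separation, there is a unit vector $u$ with $\langle g(y),u\rangle<-\varepsilon/2$ for every firm $y\in Y_r\cap\mathbb B_\delta(\bar x)$.

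Some cluster lies within $2\eta$ of $\bar x+\delta u/2$. By averaging, it contains a point $x'$ that is nonsingular for at least $3/4$ of the representatives. Put $\lambda=\|x'-\bar x\|$ and $w=(x'-\bar x)/\lambda$. Then
$$\delta/4\le\lambda\le\delta,\qquad\|w-u\|\le0.08\varepsilon,\qquad\nu\le0.04\,\varepsilon\lambda/H .$$

Divide $[\bar x,x']$ into $H$ equal steps $[y_i,y_{i+1}]$. Call a step *regular* for a representative if all its points are nonsingular and the derivative along $w$ varies by at most $\varepsilon/20$ on it. Suppose that $x'$ is nonsingular for the representative. By Lemma 1(b), at most $2D$ steps contain a deleted point, and the derivative has total variation at most $2(D+1)$ on the remaining intervals. So at most $100D/\varepsilon$ steps are irregular for it.

Call a step *good* if it is regular for at least half of all representatives. For any other step, the representatives that are nonsingular at $x'$ and irregular on the step make up more than a quarter of all representatives. Hence at most $400D/\varepsilon\le0.04\varepsilon H$ steps are not good.

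On every step, more than $8/10$ of the representatives are consistent with the answers at both ends. Since they are 1-Lipschitz,
$$v(y_{i+1})-v(y_i)\le\lambda/H+\nu\le2\lambda/H .$$
On a good step, $y_i$ is firm, and one of these consistent representatives is regular. Its gradient at $y_i$ is within $\varepsilon/20$ of $g(y_i)$. Its derivative along $w$ is therefore at most $(-0.5+0.05+0.08+0.05)\varepsilon=-0.32\varepsilon$ throughout the step. Thus
$$v(y_{i+1})-v(y_i)\le-0.32\,\varepsilon\lambda/H+\nu\le-\varepsilon\lambda/(4H).$$
Summing over all steps gives $v(x')-v(\bar x)\le(-0.24+0.08)\varepsilon\lambda<-\varepsilon\lambda/8$. This contradicts the choice of $\bar x$. □

*Proof (of Theorem 3)* The algorithm keeps a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns and a set $\mathcal V$ of patterns. Initially $\mathcal V$ contains all patterns. Take $h\in\partial f(0)$. Stop if $h=0$, and otherwise set $U=h/\|h\|$.

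To *probe* $y\in Y_r$, query $Uy$. From the germ, select $h\in\partial f(Uy)$ with $U^\top h\in\partial(f\circ U)(y)$, which is possible by Fact 1(b). The answer is the rounding of $(f(Uy),U^\top h)$. Delete from $\mathcal V$ all patterns inconsistent with it. Here and below, choices are made by a fixed rule.

Each round has one of two forms.

1. If at some $y\in Y_r$ every answer is consistent with at most $9/10$ of $\mathcal V$, probe that point.
2. Otherwise, fix predictions $(v(y),g(y))$ as in Lemma 3 and probe the at most $r+1$ points that it provides.

Suppose that in the second case some answer differs from the prediction. Each surviving pattern then has $*$ at that point or is inconsistent with the prediction. Since the point is firm, at most $6/10$ of the patterns survive.

If all answers are as predicted, the corresponding convex combination $\bar h$ of the selected subgradients satisfies
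$$\bar h\in\partial_\delta f(U\bar x),\qquad\|U^\top\bar h\|\le\varepsilon/2+\varepsilon/20<\varepsilon .$$
If $\bar h$ lies in the range of $U$, output the GAS point $U\bar x$. Otherwise, append to $U$ the normalized component of $\bar h$ orthogonal to that range.

By (1), all subgradients of $f$ lie in one subspace of dimension at most $n$. So $U$ never has more than $n$ columns.

The set $\mathcal V$ never becomes empty. To see this at any given time, pad the current $U$ with zero columns to size $d\times n$. The circuit for $f\circ U$ belongs to $\mathcal G$. Its restrictions to the subspaces $\mathbb R^{r'}$, $r'\le r$, compute the functions that were probed, so its pattern is consistent with every answer so far.

Each round therefore stops the algorithm, enlarges $U$, or deletes at least a tenth of $\mathcal V$. By (2), there are $O(N^3\log(2/(\varepsilon\delta)))$ rounds, each with at most $n+1$ probes. All queries lie in the span of earlier subgradients. □

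### 4.3 The Constructions

#### 4.3.1 Storing $N^3$ Bits in $O(N)$ Neurons

Each of the following operations takes $O(1)$ ReLU neurons.

- *Comparison.* If $|s-\tau|\ge\eta$, then $\mathbf 1[s>\tau]=((s-\tau)_+-(s-\tau-\eta)_+)/\eta$.
- *Product with a bit.* If $\beta\in\{0,1\}$ and $|z|\le C$, then $\beta z=(z-C(1-\beta))_+-(-z-C(1-\beta))_+$.
- *Reading a digit.* The leading digit $\beta$ of a binary fraction $z$ of bounded length is found by a comparison. The remaining digits form $2z-\beta$.

**Lemma 4 (Lookup)** *Let thresholds divide a bounded interval into at most $N^2$ parts, each carrying a real number, and let $\eta>0$. A ReLU network with $O(N)$ neurons returns the number carried by the part containing $s$, whenever $s$ is at least $\eta$ from every threshold.*

*Proof* Add dummy parts beyond the interval if necessary, and arrange the parts in $N$ consecutive rows of $N$. Comparisons with the $N-1$ thresholds between rows give the indicator vector of the row containing $s$. The thresholds and numbers in that row are linear functions of this vector. Another $N-1$ comparisons identify the part, and $N$ products with bits select its number. □

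**Lemma 5 (Compression)** *Let $\ell\in[N]$. Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with knots $x_0<\dots<x_P$, where $P\le N^3/\ell$, and let it vanish outside $[x_0,x_P]$. Suppose that each piece has length $a2^e$ and slope $a'2^{-\ell}$, for integers $a,a',e$ of absolute value at most $2^\ell$. Then $\psi$ is a ReLU network with $O(N)$ neurons.*

*Proof* Clip the input $s$ to $[x_0,x_P]$. Put $q=\lceil N/\ell\rceil$. For $k\le\lceil P/q\rceil\le N^2$, let block $k$ consist of pieces $(k-1)q+1,\dots,kq+1$, where missing pieces have length zero. Consecutive blocks share a piece. Write $\sigma_j$ for the slopes. On block $k$,
$$\psi(s)=\psi(x_{(k-1)q})+\sum_{j\text{ in block }k}\sigma_j\min\{(s-x_{j-1})_+,\,x_j-x_{j-1}\}.$$

Describe a block by three real numbers: its first knot, the value there, and a binary fraction with $O(q\ell)=O(N)$ digits that lists the integers $a,a',e$. Given these numbers, each term of the sum takes $O(\ell)$ neurons. Indeed, multiplication by $a'$ is a sum of products with bits. Multiplication by $2^e$ is multiplication by the constant $2^{-2^\ell}$, followed by the updates $z\leftarrow z+(2^{2^i}-1)\beta_iz$, where the $\beta_i$ are the digits of $e+2^\ell$.

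Place a threshold inside each shared piece and fetch the three numbers by Lemma 4. The resulting network is correct except within $\eta$ of a threshold. Build three copies with different thresholds, and take $\eta$ so small that their exceptional sets are disjoint. The median of the three outputs equals $\psi$ everywhere. □

#### 4.3.2 A Compressible Wedge

Fix $T\ge2$, and let $b$ be the least power of two with $b\ge8T$. We build a univariate function $\phi$ in response to $T$ adaptively chosen real numbers. Initially $\phi=\phi_0$, where $\phi_0(s)=\max\{s,-s/4\}$.

We maintain a subdivision of $[-b^{T+2},0]$ into closed *cells*. To *split* a cell is to replace it by $b$ equal cells. Start with the whole interval and split the rightmost cell $T+2$ times. From then on, every cell $J$ satisfies
$$|J|\le\max\{1,|s|\}\qquad\text{for all }s\in J.\tag{3}$$
Let $I$ be the leftmost cell, which has length $b^{T+1}$. No cell is marked yet. A number $s$ is processed as follows.

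1. If $s\in I$, split $I$ and let $I$ be one of the new cells that does not contain $s$.
2. If $s$ now lies to the right of $I$, consider the at most two unmarked cells $J$ that contain $s$. Split each of them once. Mark each new cell $J'\subset J$ that contains $s$, and add to $\phi$ the *tooth*
$$z\mapsto\int_{-\infty}^z(\mathbf 1_{J'}-b^{-1}\mathbf 1_J).$$

A tooth is supported on $J$ and has absolute value at most $|J|/b$. Each number creates at most two teeth.

**Lemma 6** *The germ of $\phi$ at a processed number never changes afterwards. After $T$ numbers, let $a$ be the left end of $I$, and let $Z$ be the union of $[0,\infty)$ and the marked cells. Then:*

(a) *$Z\subseteq[a+8,\infty)$, and each processed number is less than $a$ or lies in the interior of $Z$.*

(b) *Almost everywhere, $\phi'\in[1/2,1]$ on $Z$ and $\phi'\in[-1/2,-1/4]$ off $Z$.*

(c) *$\phi(0)=0$ and $\phi\ge-1/4$.*

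(d) *If $N$ is large and $T\le cN^3/\log N$ for a small constant $c$, then $\phi$ is a ReLU network with $O(N)$ neurons.*

*Proof* The intervals $I$ are nested, and every tooth lies to the right of $I$. Later teeth therefore vanish near a processed number to the left of $I$. For a processed number to the right of $I$, all cells containing it are marked. Marked cells are never split, so later teeth vanish near it too.

This also gives (a), because $I$ is split at most $T$ times and so ends with length at least $b\ge8$.

There are at most $2T\le b/4$ teeth. Their negative terms change the slope by at most $1/4$ in total, which gives (b). All teeth vanish on $[0,\infty)$. For $s\le0$, (3) gives $\phi(s)\ge|s|/4-\max\{1,|s|\}/4$. This proves (c).

For (d), take as knots of $\phi-\phi_0$ the endpoints of the $O(T)$ cells that were ever split or marked. Consider two consecutive knots, and let $J$ be the smallest split cell containing both. Neither knot lies in the interior of a child of $J$, since that child would have been split and would contain both. Their distance is thus $a'b^e$ with $1\le a'\le b$ and $|e|\le2T+2$. The slopes of $\phi-\phi_0$ are multiples of $1/b$ in $[-1,1]$. Lemma 5 applies with $\ell=O(\log T)$. □

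We now add a descent direction that is invisible at the processed numbers, as in the wedge of [22]. Choose $\eta>0$ smaller than half the length of every cell, and so small that $[s-\eta,s+\eta]\subseteq Z$ for every processed $s>a$. Define
$$\rho(s):=\big(\min\{\phi(s+\eta)-\phi(s),\ \phi(s)-\phi(s-\eta)\}\big)_++(a-s)_+,$$
$$F(s,y):=\phi(s)+(y-\rho(s))_+-(-y-\rho(s))_+ .$$
A network for $F$ needs three copies of the network for $\phi$ and $O(1)$ further neurons.

**Lemma 7** *The function $F$ is $2.7$-Lipschitz. For each processed number $\bar s$, we have $F(s,y)=\phi(s)$ near $(\bar s,0)$. On every disc of radius $1$, one of the vectors $u=(\pm1,3)$ satisfies $\langle\nabla F,u\rangle\ge1/4$ almost everywhere.*

*Proof* The function $\rho$ is positive at every processed number, which gives the second claim.

If $s\notin Z$, then $\phi$ decreases on $[s-\eta,s]$ or on $[s,s+\eta]$, so the first term of $\rho$ vanishes. The two terms of $\rho$ thus have disjoint supports, and $|\rho'|\le3/2$ almost everywhere.

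Where $|y|>\rho(s)$, the gradient of $F$ is almost everywhere of the form $(g,1)$ with $|g|\le5/2$. Its inner product with either choice of $u$ is at least $1/2$. Where $|y|<\rho(s)$, the gradient is $(\phi'(s),0)$, and $s\in Z$ or $s<a$. By Lemma 6(a), only one of these two possibilities occurs in a given disc. Choose the sign $+$ for the first and $-$ for the second, and apply Lemma 6(b). The Lipschitz bound follows from the same formulas. □

#### 4.3.3 A Corridor with Hidden Doors

Let $N$ be large, and put
$$m=N,\qquad K=N^2\lfloor N/\log_2N\rfloor,\qquad\Lambda=10^5K^2m .$$
The variables are $(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$. An instance is specified by *doors* $i_1,\dots,i_K\in[m]$, by *keys* $\kappa_1,\dots,\kappa_K\in\{j/(100\Lambda):j=0,\dots,\Lambda-1\}$, and by a number $0<\eta\le1/(4m(m+1))$. Set $\kappa_0=0$.

At a tie, the germ of a maximum shows many pieces at once. We use a modified maximum to prevent this. Let $\chi(z)=0$ for $z\le\eta$, let $\chi(z)=z$ for $z\ge(m+1)\eta$, and interpolate linearly. Define
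$$\mu_1=y_1,\qquad\mu_j=\mu_{j-1}+\chi(y_j-\mu_{j-1}),\qquad M_\eta(y)=\mu_m .$$
Let $j(y)$ be the first index at which $y$ attains its maximum.

**Lemma 8**

(a) *$M_\eta$ is $8$-Lipschitz for the maximum norm, and $\max_jy_j-\eta\le M_\eta(y)\le\max_jy_j$.*

(b) *$M_\eta$ does not depend on $y_i$ in the region $y_i<\max_{j\ne i}y_j-1/4$.*

(c) *For each $y$ and all sufficiently small $\eta$, we have $M_\eta(y')=y'_{j(y)}$ for $y'$ near $y$.*

*Proof* Each step multiplies the Lipschitz constant by at most $1+2/m$, and $e^2<8$. Also $\max\{\mu_{j-1},y_j-\eta\}\le\mu_j\le\max\{\mu_{j-1},y_j\}$. This proves (a).

For (b), let $z=\max_{j\ne i}y_j$. The interval $[z-1/4,z]$ contains an open gap of length at least $1/(4m)\ge(m+1)\eta$ that is free of coordinates of $y$. The gap can be chosen independently of $y_i$, which lies below it. At the first coordinate $y_j$ above the gap, we get $\mu_j=y_j$. After that, coordinates below the gap have no effect.

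For (c), the coordinates before $j=j(y)$ are strictly smaller than $y_j$. For small $\eta$ and $y'$ near $y$, this gives $\mu_j=y'_j$. Later coordinates exceed $y'_j$ by less than $\eta$, so they have no effect. □

For $t\in[k-1,k)$ with $k\in[K]$, write $\tau=t-k+1$ and $i(t)=i_k$. Define three profiles.

- $\beta(t)$ is $0$ for $\tau\notin(0.1,0.9)$, is $2$ for $\tau\in[0.2,0.8]$, and is linear in between.
- $\omega(t)$ is $0$ for $\tau\notin(0.3,0.7)$, is $1/2$ for $\tau\in[0.4,0.6]$, and is linear in between.
- $\gamma(t)=\kappa_{k-1}+(\kappa_k-\kappa_{k-1})(3z^2-2z^3)$, where $z$ is $5\tau-2$ clipped to $[0,1]$.

Outside $[0,K)$, set $\beta=\omega=0$ and $i(t)=1$, and extend $\gamma$ continuously by constants. Then $|\gamma'|\le0.1$ and $\gamma'$ is 2-Lipschitz. With $S_i(y)=y_i-\max_{j\ne i}y_j$, let
$$\begin{aligned}
G&=10^{-3}\Big(M_\eta\big(y-\beta(t)e_{i(t)}\big)-\tfrac1m\textstyle\sum_jy_j\Big),\\
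W&=\min\{\omega(t),\,(1-S_{i(t)}(y))_+\},\\
F_0&=|t|+|s|,\\
F_1&=|t-K|-K-1+16K\,W+\Lambda|s-\gamma(t)|,\\
\Phi&=G+\min\{F_0,F_1\}.
\end{aligned}$$
The function $F_1$ is a narrow corridor along $s=\gamma(t)$. The wall $W$ hides each turn of the corridor unless $y$ points to the right door.

We have $1\le|t|-|t-K|+K+1\le2K+1$ and $|s|\le1+|s-\gamma(t)|$. It follows that
$$\begin{aligned}
F_1&>F_0&&\text{if }W=1/2\text{ or }|s-\gamma(t)|\ge8K/\Lambda,\\
F_1&<F_0&&\text{if }W=0\text{ and }|s-\gamma(t)|<1/\Lambda.
\end{aligned}\tag{4}$$

**Lemma 9** *The function $\Phi/(2\Lambda)$ belongs to $\mathcal F_{O(N),\,m+2}$. If $\delta<1/(100\Lambda)$, then $\operatorname{dist}(0,\partial_\delta\Phi)\ge1/(2000m)$ outside the set*
$$\mathcal T:=\{|t-K|\le0.1,\ |s-\kappa_K|\le1/\Lambda\}.$$

*Proof* Since $\beta$ and $\omega$ vanish near the integers, $\Phi$ is continuous. The formulas show that it is $2\Lambda$-Lipschitz, that $\Phi(0)\le0$, and that $\Phi\ge-K-2$.

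To compute $\Phi$, group the $K$ stages into $N^2$ equal blocks. The triples $(i_k,\kappa_{k-1},\kappa_k)$ of one block take $O(N)$ bits, which we store in one binary fraction. Binary search with $O(\log N)$ threshold gates finds the block and stage of $t$. Lemma 4, digit reading, and selection then yield the triple with $O(N)$ gates. The vector $e_{i(t)}$ and the quantities $M_\eta$ and $S_{i(t)}$ take $O(m)$ gates. For the last of these, replace $y_{i(t)}$ by $\min_jy_j$ before taking the maximum. The rest takes $O(1)$ gates.

Now fix $(t,s,y)\notin\mathcal T$, and let $\mathcal B$ be the open ball about it of radius $\delta_0=1/(100\Lambda)$. By Fact 1(a), it suffices to find $u$ with $\|u\|\le2$ along which $\Phi$ decreases at rate at least $1/(1000m)$ throughout $\mathcal B$. By Lemma 8(a), $G$ is $0.2$-Lipschitz in $t$.

*Case 1: $t\in[0,K)$, $\tau\in[0.25,0.75]$, and $S_{i(t)}(y)\le3/2$.* Take $u=(0,0,e_{i(t)})$. We have $\beta=2$ on $\mathcal B$, so by Lemma 8(b) the derivative of $G$ along $u$ is $-1/(1000m)$. Neither $F_0$ nor $F_1$ increases along $u$.

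If Case 1 does not apply, then $W=0$ on $\mathcal B$. We assume this below.

*Case 2: $|s-\gamma(t)|\le1/(2\Lambda)$.* By (4), $\Phi=G+F_1$ on $\mathcal B$. Since the point is not in $\mathcal T$, we have $|t-K|>0.1$. Along $u=\operatorname{sgn}(K-t)(1,\gamma'(t),0)$, the derivative is at most $0.2-1+2\Lambda\delta_0<-1/2$.

*Case 3: $|s-\gamma(t)|>1/(2\Lambda)$.* The sign $\xi$ of $s-\gamma(t)$ is constant on $\mathcal B$. If $|t|\le0.1$, then $\gamma=0$ on $\mathcal B$. In this case $u=(0,-\xi,0)$ leaves $G$ unchanged and lowers both $F_0$ and $F_1$ at rate at least $1$. If $|t|>0.1$, take
$$u=-\operatorname{sgn}(t)(1,\gamma'(t),0)-(0,\xi/4,0).$$
The derivative of $F_0$ is at most $-1+0.1+0.25$, and that of $F_1$ is at most $1+2\Lambda\delta_0-\Lambda/4\le-1$. So the derivative of $\Phi$ is at most $-0.45$. □

### 4.4 Hardness Results

Both constructions have size $O(N)$. Running them with $N$ divided by a suitable constant gives size at most $N$ and changes only the constant $c$.

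#### 4.4.1 Deterministic Algorithms

*Proof (of Theorem 2)* When the algorithm queries a point, process its first coordinate as in Section 4.3.2, and return the germ of $x\mapsto\phi(x_1)/3$. By Lemma 6, all $T$ answers remain valid for the final $\phi$.

Choose a unit vector $v$ orthogonal to $e_1$ and to all queries. Since the first query is $0$, this is possible when $d\ge T+1$. If the algorithm is general zero-respecting, then $v=e_2$ works for every $d\ge2$, because the answers are those of a function of $x_1$ alone. Define
$$f(x):=\tfrac13\max\{F(x_1,\langle v,x\rangle),\,-3\}.$$
By Lemmas 6 and 7, $f$ is a 1-Lipschitz ReLU network of the required size, with $f(0)=0$ and $f\ge-1$. Its germ at each query is the one that was returned. So the algorithm makes the same queries when run on $f$.

At each query $F\ge-1/4$. Within distance $1$ of a query we therefore have $F\ge-2.95$, and the truncation is inactive. By Lemma 7 and Fact 1(a), every query $x$ satisfies
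$$\operatorname{dist}(0,\partial_\delta f(x))\ge\frac1{12\sqrt{10}}>\frac1{40}\qquad\text{for all }\delta<1.\qquad\square$$

#### 4.4.2 Randomized Algorithms

*Proof (of Theorem 4)* Use $f=\Phi/(2\Lambda)$, extended so that it does not depend on any further coordinates. Since $\Lambda\le10^5N^7$, Lemma 9 shows that for large $N$ all its $(\varepsilon,\delta)$-GAS points lie in $\mathcal T$. Draw the doors and keys independently and uniformly, and put $T=\lfloor Km/8\rfloor=\Omega(N^4/\log N)$.

A query $(t,s,y)$ with $t\in(k-1,k)$ *opens door $k$* if $j(y)=i_k$. Let $\bar k$ be the largest $k\geq0$ such that doors $1,\dots,k$ have all been opened, counting the current query.

*An ideal oracle.* We first run the algorithm against an oracle that does not involve $\eta$. It returns $1/(2\Lambda)$ times the sum of two germs:

- the germ of $G$, with $M_\eta$ replaced by the coordinate of its argument that has index $j(y-\beta(t)e_{i(t)})$;
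- the germ of $\min\{F_0,F_1\}$ if $t<\bar k+0.4$ or $\bar k=K$, and the germ of $F_0$ otherwise.

Suppose that a query with $t\in(k-1,k)$ does not open door $k$. Lowering coordinate $i_k$ then does not change $j(y)$. Moreover $S_{i_k}(y)\le0$, so $W=\omega$ near the query. Neither germ depends on $i_k$ in this case. For integer $t$ and for $t\notin[0,K]$, the doors play no role. Consequently, each ideal answer is determined by the queries so far, by which of them opened a door, and by $\kappa_1,\dots,\kappa_{\bar k}$.

*Opening all doors.* Let $E_1$ be the event that $\bar k$ reaches $K$ within $T$ queries. Fix the coins and the keys. On $E_1$, the $K$ times at which a door is opened for the first time determine the whole run by induction. They therefore determine all the doors. Hence
$$\Pr(E_1)\le\binom TKm^{-K}\le(e/8)^K\le0.01 .$$

*Guessing a key.* Let $E_2$ be the event that one of the first $T$ queries has $\bar k<K$, $t>\bar k+0.6$, and $|s-\gamma(t)|<8K/\Lambda$. Fix the coins, the doors, a query number, and $k<K$. Whether $\bar k=k$ at this query depends only on $\kappa_1,\dots,\kappa_k$. When this happens, the query itself also depends only on those keys.

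For $t>k+0.6$, the number $\gamma(t)$ is a convex combination of at most two later keys. One of them has weight at least $1/2$. Given the other, it must fall in an interval of length $32K/\Lambda$, which has probability at most $3201K/\Lambda$. Summing over the queries gives
$$\Pr(E_2)\le3201KT/\Lambda\le0.01 .$$

*Comparison with the true oracle.* Suppose that neither event occurs. A query with $t\in[\bar k+0.4,\bar k+0.6]$ has $W=1/2$, because it does not open door $\bar k+1$. A query with larger $t$ has $|s-\gamma(t)|\ge8K/\Lambda$. By (4), the second germ is therefore correct at every query, and no query lies in $\mathcal T$.

By Lemma 8(c), each ideal run has a threshold $\eta_0>0$ such that the first germ is correct at all $T$ queries whenever $\eta<\eta_0$. The ideal run does not depend on $\eta$. We may thus fix $\eta$ so small that $\Pr(\eta_0\le\eta)\le0.01$.

With probability at least $0.97$, the true and ideal runs then coincide and avoid $\mathcal T$. By averaging, some fixed choice of doors and keys has the same property. □

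## 5 Concluding Remarks

For an objective computed by a circuit, the price of determinism is polynomial in the size of the circuit and does not depend on the dimension or the weights. Up to logarithms, the deterministic oracle complexity of Goldstein stationarity is cubic at constant accuracy. At inverse-polynomial accuracy it is quartic, with or without randomization.

Three questions remain. Can a universal sequence of steps as in Lemma 2 be generated in polynomial time? How does the complexity pass from $N^3$ to $N^4$ as $\varepsilon$ and $\delta$ decrease? What are the exponents when exponential gates are allowed, as in sigmoid and softmax layers?
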